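# The exact local cost of covariate measurement error in conditional density inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two studies of the same conditional density may differ in size and in the errors with which they record the covariate. We compute the most that can be lost, over all procedures and all losses in $[0,1]$, by having one study in place of the other. This quantity, Le Cam's deficiency, equals $2\Phi(D/2)-1+o(1)$ with an explicit $D$, in two settings with known error distributions. In the first, the covariate is uniform on a circle, and the conditional density has Sobolev smoothness above three and lies in a shrinking neighborhood of independence. Each study may then combine a bounded number of large groups with arbitrary error distributions, provided that the study being imitated accumulates information at every frequency. In the second, the covariate is real, the neighborhood is centered at any smooth density that is positive on a window, and perturbations have four derivatives and are confined to that window. There we compare a study having Laplace error and a validation sample with an error-free study, over a stated range of sample sizes. Both results rest on an analogue of Pinsker's theorem for deficiencies between Gaussian experiments on an ellipsoid. One consequence is that error-prone and error-free observations together can be worth polynomially more than the sum of their separate values.

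**MSC:** Primary 62B15; secondary 62G07, 62G20.

**Keywords:** Deconvolution, deficiency, Pinsker's theorem, validation study.

## 1. Introduction

The conditional density $p(y|x)$ of a response $Y$ given a covariate $X$ is seldom wanted for a single purpose. It is used to locate modes, to form prediction regions and to examine hypotheses about the association (Hyndman et al., 1996). Often one records only $W=X+U$, where $U$ is independent of $(X,Y)$ and has a known characteristic function $\phi_U$. The data then follow a naive density $p^*$. Huang and Zhou (2020) corrected two kernel estimators for this error by means of the transform

$$\mathscr Tg(x,y)=\frac1{2\pi}\int e^{-itx}\frac{\phi_{g(\cdot,y)}(t)}{\phi_U(t)}\,dt,\tag{1.1}$$

where $\phi_{g(\cdot,y)}$ is the Fourier transform in the first argument. They assessed the cost of the error through bias and variance calculations, and through simulations across error distributions and reliability ratios. The minimax theory of deconvolution (Carroll and Hall, 1988; Fan, 1991; Comte and Lacour, 2013) covers all estimators, but it too fixes one target and one loss.

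We ask what the error costs for all uses of the data at once. A *design* consists of groups of independent subjects, with group $g$ having size $n_g$ and error characteristic function $\phi_g$. An error-free, or validation, group has $\phi_g\equiv1$. For designs $\mathcal A$ and $\mathcal B$, the deficiency over a class $\mathcal P$ is

$$\delta(\mathcal A,\mathcal B)=\inf_{\mathsf K}\sup_{p\in\mathcal P}\|\mathsf KP_p^{\mathcal A}-P_p^{\mathcal B}\|_{\rm TV}.$$

Here $\mathsf K$ ranges over randomized conversions of the data, and total variation is the largest difference in the probability of an event. By Le Cam (1964), $\delta$ is the smallest margin within which any procedure under $\mathcal B$ can be matched in risk under $\mathcal A$, for every loss in $[0,1]$.

Exact deficiencies are known for linear normal experiments with unrestricted parameters, where invariance applies (Hansen and Torgersen, 1974; Torgersen, 1991). The value of additional observations has been studied by Le Cam (1974), Mammen (1986), Low and Zhou (2007) and Axelrod et al. (2022), with bounds up to constants in nonparametric cases. Canonne et al. (2015) and Lou et al. (2024) construct conversions between particular sampling models. We know of no earlier exact limit, other than zero or one, for the deficiency between deconvolution experiments over a smoothness class. Our formula plays the role for deficiencies that the theorem of Pinsker (1980) plays for quadratic risk, and we borrow his device of a Gaussian prior that concentrates on the ellipsoid.

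Section 2 describes the conversion that turns out to be optimal. Section 3 states the theorems, and Section 4 applies them to validation studies and to nearly error-free instruments. Section 5 discusses their limits. Proofs are in the appendices.

## 2. Proposed conversion

### 2.1 The rationale

Let $X$ be uniform on $[0,2\pi)$, let $W$ be recorded modulo $2\pi$, and let $Y\in[0,\pi]$. Densities and norms in this setting refer to the uniform probability measure. Write

$$p(y|x)=1+\sum_{\kappa}\theta_\kappa\,e_j(x)\sqrt2\cos(ly),\qquad \kappa=(j,l),\quad j\in\mathbb Z,\ l\ge1,$$

where $e_0=1$, and $e_j=\sqrt2\cos jx$, $e_{-j}=\sqrt2\sin jx$ for $j\ge1$. The Sobolev ball of smoothness $\beta$ and radius $L$ is

$$\Theta=\Big\{\theta:\sum w_\kappa\theta_\kappa^2\le1\Big\},\qquad w_\kappa=|\kappa|^{2\beta}/L^2,\quad |\kappa|^2=j^2+l^2.$$

Measurement error rotates each pair $(\theta_{jl},\theta_{-j,l})$ and multiplies it by $|\phi_g(j)|$. Near independence, the information in the two designs about $\theta_\kappa$ is therefore

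$$A_\kappa=A_j=\sum_{g\in\mathcal A}n_g|\phi_g(j)|^2,\qquad B_\kappa=B_j=\sum_{g\in\mathcal B}n_g|\phi_g(j)|^2.$$

This suggests converting the first of the Gaussian experiments

$$y_\kappa=\sqrt{A_\kappa}\,\theta_\kappa+\xi_\kappa,\qquad z_\kappa=\sqrt{B_\kappa}\,\theta_\kappa+\xi'_\kappa\tag{2.1}$$

into the second, all noises being independent standard normal. Put $\gamma_\kappa=(\sqrt{B_\kappa}-\sqrt{A_\kappa})_+$. When $\gamma_\kappa>0$, multiplying $y_\kappa$ by $1+\epsilon$ reduces the error in the mean to $(\gamma_\kappa-\epsilon\sqrt{A_\kappa})\theta_\kappa$, but it inflates the variance. Balancing the two defects leads to

$$D^2=\sup_{v\in\mathcal V}Q(v),\qquad Q(v)=\sum_\kappa q_\kappa(v_\kappa),\qquad q_\kappa(v)=\frac{\gamma_\kappa^2\,v}{1+A_\kappa v/2},\tag{2.2}$$

where $\mathcal V$ is the set of finitely supported $v\ge0$ with $\sum w_\kappa v_\kappa\le1$.

### 2.2 A filter accounting for measurement error

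Appendix A.1 shows that (2.2) reduces to a minimization in one variable,

$$D^2=\min_{\mu\ge0}\Big\{\mu^2+2\sum_\kappa(\gamma_\kappa-\mu\sqrt{w_\kappa})_+^2/A_\kappa\Big\},\tag{2.3}$$

with $0/0=0$. At the minimizer let $\epsilon^*_\kappa=(\gamma_\kappa-\mu\sqrt{w_\kappa})_+/\sqrt{A_\kappa}$. With fresh standard normal variables $\xi''_\kappa$, define

$$\tilde z_\kappa=\begin{cases}\sqrt{B_\kappa/A_\kappa}\;y_\kappa+\sqrt{1-B_\kappa/A_\kappa}\;\xi''_\kappa,&A_\kappa>B_\kappa,\\[2pt](1+\epsilon^*_\kappa)\,y_\kappa,&A_\kappa\le B_\kappa.\end{cases}\tag{2.4}$$

Where $\mathcal A$ has more information, (2.4) corrects the mean fully, as (1.1) does, and adds noise. Elsewhere it multiplies the target mean by the larger of $\sqrt{A_\kappa/B_\kappa}$ and the Pinsker-type weight $1-\mu\sqrt{w_\kappa/B_\kappa}$.

## 3. Asymptotic properties

### 3.1 Preamble

Limits are taken along a sequence of pairs of experiments. We write $\Phi$ for the standard normal distribution function and set $r_N=N^{-1/4}/\log N$.

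**Conditions D:**

- (D1) The number of groups is bounded and $\min_gn_g\to\infty$.
- (D2) $B_j\to\infty$ for every fixed $j$.

The error distributions may change along the sequence. The following classification is needed only in Section 4.

**Definition 3.1.** Suppose that $\phi_U$ has no zeros. The error is ordinary smooth of order $b>0$ if $|\phi_U(t)|\sim c|t|^{-b}$ as $|t|\to\infty$, with $c>0$. It is super smooth of order $b>0$ if $\log|\phi_U(t)|\sim-|t|^b/d$, with $d>0$.

### 3.2 Gaussian experiments on an ellipsoid

In the first theorem the index set is any countable set. The sequences $A,B\ge0$ and $w>0$ are arbitrary, subject to $\sup B_\kappa/w_\kappa<\infty$.

**Theorem 3.1.** *Let $\delta$ be the deficiency over $\Theta$ of the first experiment in (2.1) with respect to the second. Then $\delta\le D/2$. Suppose further that $D$ is bounded and that there are $v\in\mathcal V$ with*

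$$Q(v)=D^2+o(1),\qquad \max_\kappa q_\kappa(v_\kappa)\to0,\qquad\max_\kappa w_\kappa v_\kappa\to0.\tag{3.1}$$

*Then $\delta=2\Phi(D/2)-1+o(1)$, and the conversion (2.4) attains this value.*

The main step is the lower bound. It must exclude every nonlinear conversion, including those that mix coordinates.

### 3.3 Arbitrary designs near independence

In the setting of Section 2.1, let $p_g^*$ be the naive conditional density in group $g$. Define

$$\mathcal P=\{p:\ \theta\in\Theta,\ p\ge1/2,\ \|\nabla p_g^*\|_2\le r_{n_g}\text{ for every group of }\mathcal A\text{ and }\mathcal B\}.$$

**Theorem 3.2.** *Fix $\beta>3$ and $L>0$. Under Conditions D, the deficiency over $\mathcal P$ satisfies*

$$\delta(\mathcal A,\mathcal B)=2\Phi(D/2)-1+o(1),$$

*with $D$ given by (2.2), whether or not $D$ is bounded. If $\limsup A_j/B_j<1$ for one fixed $j$, then $\delta(\mathcal A,\mathcal B)\to1$.*

No rate of decay is assumed for the characteristic functions, and (3.1) is not assumed either. This generality comes from the continuous response. Each covariate frequency $j$ is shared by infinitely many coefficients $\theta_{jl}$, so a least favorable prior can always be spread thinly. For a marginal density there are only two coefficients per frequency, and (3.1) can fail.

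Two comparisons follow at once.

- Take Laplace and normal errors with the same fixed variance and the same sample size. Since $(1+\sigma_u^2t^2/2)^{-1}>e^{-\sigma_u^2t^2/2}$ for $t\neq0$, the deficiency of the Laplace design tends to zero and that of the normal design tends to one. Over $\mathcal P$, the ordering that Huang and Zhou (2020) observed for their estimators thus holds for every decision problem.
- The mean of six Laplace replicates has characteristic function $(1+\sigma_u^2t^2/72)^{-6}$. This exceeds that of a single replicate for small $t\ne0$, but is smaller for large $t$. The deficiency of the mean with respect to a single replicate therefore tends to one.

### 3.4 Laplace error around an arbitrary density

Now let $(X,Y)\in\mathbb R^2$, and use Lebesgue measure. Let $U$ be Laplace with fixed variance $\sigma_u^2$, so that $\mathscr T=1-\frac12\sigma_u^2\partial_x^2$. Fix a joint density $p_0$ that has bounded derivatives of all orders and is positive on a compact rectangle $\Omega$. Let $p_0^*$ be the corresponding density of $(W,Y)$.

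Design $\mathcal A$ has $n$ error-prone and $k$ error-free subjects. Design $\mathcal B$ has $k+m$ error-free subjects. Let $\mathcal P(p_0)$ consist of the densities $p_0+u$ with $u=\mathscr Tu^*$, where $u^*$ is smooth, is supported in the interior of $\Omega$, and satisfies

$$\int u^*(x,y)\,dy=0,\qquad\|\Delta^2u\|_2\le L,\qquad\|\nabla u\|_2\le r_{k+m},\qquad\|\nabla u^*\|_2\le r_n.$$

Here $\Delta$ is the Laplacian. The naive joint density is $p_0^*+u^*$. The first condition means that the covariate density is fixed and only the conditional density varies.

**Theorem 3.3.** *Suppose that $m\to\infty$, that $k=0$ or $k\to\infty$, and that $k+m=o\{(n/m)^{5/2}\}$. Then the deficiency over $\mathcal P(p_0)$ is $2\Phi(D/2)-1+o(1)$, where*

$$D=\frac{L\sigma_u^4\,m}{4n}\;\max_\Omega\frac{p_0^*}{p_0^{3/2}}\;\max_{0\le s\le1}s\big(\sqrt{k+m}-\sqrt{k+ms}\big).\tag{3.2}$$

The last maximum equals $4\sqrt m/27$ when $k=0$, and is asymptotic to $m/(8\sqrt k)$ when $m=o(k)$. The cost is set by the point of the window at which the true density is smallest relative to the naive one, in the sense of the ratio in (3.2).

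## 4. Application to study design

Both corollaries are in the setting of Theorem 3.2. Write

$$H(\nu)=\max_{0\le s\le1}s^\nu(1-s)=\nu^\nu/(1+\nu)^{1+\nu},\qquad H(0)=1.$$

First take the designs of Section 3.4, with any fixed error covered by Definition 3.1. For ordinary smooth error put $J=(c^2n/m)^{1/(2b)}$ and $\nu=\beta/b$. For super smooth error put $J=\{(d/2)\log(n/m)\}^{1/b}$ and $\nu=0$.

**Corollary 4.1.** *Let $m\to\infty$ and $n/m\to\infty$.*

1. *If $k=0$ and $m=o(J^{2\beta+2})$, then $D\sim LH(\nu)\sqrt m\,J^{-\beta}$.*
2. *If $m=o(k)$ and $k=o(J^{2\beta+2})$, then $D\sim LH(\nu/2)\,mJ^{-\beta}/(2\sqrt k)$.*
3. *If $m=o(k)$ and $J^{2\beta+2}=o(k)$, then*
$$D\sim\frac{mK}{2k}\sqrt{\frac{\pi\beta}{\beta+2}},\qquad K^{2\beta+2}=\frac{(\beta+1)(\beta+2)L^2k}{\pi\beta}.$$
*This last formula also holds for $m=o(k)$ when there are no error-prone subjects.*

Call the value of $m$ at which $D=1$ the *gain* of $\mathcal A$. It counts the additional error-free subjects that $\mathcal A$ can imitate with deficiency about $2\Phi(1/2)-1$. Take Laplace error and $\beta=4$. The error-prone sample alone has a gain of order $n^{2/3}$, and the validation sample alone has a gain of order $k^{9/10}$. For $n^{2/3}\ll k\ll n^{10/13}$, the two together have a gain of order $k^{1/4}n^{1/2}$, which is of larger order than either. Under normal error, by contrast, part 3 shows that an error-prone sample of size polynomial in $k$ does not change the gain to first order.

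Next let $\mathcal B$ have $n$ error-free subjects. Let $\mathcal A$ have $(1+\tau)n$ subjects with error $\sigma_uV$, where $V$ has a fixed distribution with mean zero and variance one.

**Corollary 4.2.** *If $\tau\to0$ and $n=o\{(\tau/\sigma_u^2)^{\beta+1}\}$, then*

$$D\sim\tfrac12LH(\beta/2-1)\sqrt n\,\sigma_u^\beta\,\tau^{1-\beta/2}.$$

The shape of the error distribution drops out. For a weak linear association, dividing the sample size by the reliability ratio restores power (see Carroll et al., 2006), and this corresponds to $\tau\asymp\sigma_u^2$. That allowance can be far too small here. For $\beta=4$ and $n^{-3/10}\ll\sigma_u^2\ll n^{-1/4}$, the corollary and the monotonicity of $D$ in $\tau$ show that the deficiency vanishes exactly when $\tau\gg\sqrt n\,\sigma_u^4$. It tends to one when $\tau\asymp\sigma_u^2$.

## 5. Discussions

Near independence, the comparison of two designs depends only on the sequences $A_j$ and $B_j$, through (2.2). The ordinary smooth and super smooth cases are two evaluations of this one formula. Deficiency is a worst case over decision problems, so a particular estimator may suffer much less.

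Theorems 3.2 and 3.3 are local, asymptotic, and assume known error distributions. Their values are lower bounds for the deficiency over any larger class, but we have not proved a matching global upper bound. Away from independence we have treated only Laplace error. Arbitrary designs then have information operators that do not commute, and their exact comparison remains open.

## Appendix A: Proof of Theorem 3.1

Subscripts $\kappa$ are omitted where possible. If the $\zeta_\kappa$ are independent standard normal, then $F=\sum\alpha\zeta+\sum\omega(\zeta^2-1)$ has variance $\sigma^2=\|\alpha\|^2+2\|\omega\|^2$. Its explicit characteristic function gives

$$\log Ee^{i\lambda F}=-\tfrac12\lambda^2\sigma^2\{1+O(|\lambda|\max|\omega|)\}.\tag{A.1}$$

Thus $F$ is asymptotically $N(0,\sigma^2)$ as $\max|\omega|\to0$, uniformly for bounded $\sigma$.

### A.1 Proof of (2.3)

The function $s\mapsto\sup\{Q(v):\sum wv\le s\}$ is finite, concave and nondecreasing. Let $\mu^2$ be a supergradient at $s=1$. Then $Q(v)-\mu^2\sum wv\le D^2-\mu^2$ for every finitely supported $v\ge0$. Differentiation gives

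$$\sup_{v\ge0}\{q(v)-\mu^2wv\}=2(\gamma-\mu\sqrt w)_+^2/A.$$

Hence the expression in (2.3) is at most $D^2$ at this $\mu$. The same identity shows that, for every $\mu$, the expression is at least $Q(v)$ for all $v\in\mathcal V$.

### A.2 Upper bound

Under (2.4), the variables $\tilde z-\sqrt B\theta$ are independent $N\{h,(1+\epsilon^*)^2\}$, with $|h|=\min(\gamma,\mu\sqrt w)|\theta|$. For $\theta\in\Theta$,

$$s_\theta^2:=\|h\|^2+2\|\epsilon^*\|^2\le\mu^2+2\|\epsilon^*\|^2=D^2.$$

Since $(1+\epsilon)^2-1-2\log(1+\epsilon)\le2\epsilon^2$ for $\epsilon\ge0$, the Kullback–Leibler divergence from the target is at most $D^2/2$. Pinsker's inequality gives $\delta\le D/2$.

Now assume (3.1). With $\epsilon(v)=\gamma\sqrt A\,v/(2+Av)$, completing the square gives, for every $\epsilon$,

$$(\gamma-\epsilon\sqrt A)^2v+2\epsilon^2=q(v)+(2+Av)\{\epsilon-\epsilon(v)\}^2.$$

Taking $\epsilon=\epsilon(v)$ yields $2\epsilon(v)^2\le q(v)$. Taking $\epsilon=\epsilon^*$ and summing yields $2\|\epsilon^*-\epsilon(v)\|^2\le D^2-Q(v)$. Therefore $\max\epsilon^*\to0$.

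Put $c=1+\epsilon^*$. Under the target law, the log likelihood ratio of the converted data to the target is

$$\ell=\sum\Big\{\frac{h\zeta}{c^2}+\frac{1-c^{-2}}2(\zeta^2-1)\Big\}+\sum\Big\{\frac{1-c^{-2}}2-\log c-\frac{h^2}{2c^2}\Big\}.$$

By (A.1) and a Taylor expansion, $\ell$ is asymptotically $N(-s_\theta^2/2,s_\theta^2)$, uniformly in $\theta$. The total variation distance is

$$E(1-e^\ell)_+=2\Phi(s_\theta/2)-1+o(1)\le2\Phi(D/2)-1+o(1).$$

### A.3 Lower bound

Let $\Pi_v$ be the prior under which the $\theta_\kappa$ are independent $N(0,v_\kappa)$.

**Lemma A.1.** *Let $v$ be finitely supported, with $Q(v)\to s^2\in(0,\infty)$ and $\max q_\kappa(v_\kappa)\to0$. Over any parameter sets whose $\Pi_v$-probability tends to one, the deficiency in (2.1) is at least $2\Phi(s/2)-1-o(1)$.*

*Proof.* We construct a function of $(\theta,z)$ with values in $[0,1]$ whose mean separates the target from every conversion. Sums run over coordinates with $q=q_\kappa(v_\kappa)>0$. Define

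$$\rho=\sqrt{Av},\qquad\rho'=\sqrt{Bv},\qquad h=\frac{2(\rho'-\rho)}{2+\rho^2},\qquad\epsilon=\frac{\rho h}2.$$

Then $q=h^2+2\epsilon^2$ and $\rho'=(1+\epsilon)\rho+h$. In particular, $\rho'=O(\sqrt{1+\rho^2})$ uniformly. Put $t=\theta/\sqrt v$, so that $y=\rho t+\xi$. With $e=z-\rho't$, consider

$$T=\sum\{hte-\epsilon(e^2-1)\},\qquad G=\sum\frac{\{(h+2\epsilon\rho')e-\rho'ht\}^2}{1+\rho^2}.$$

The expression in braces in $G$ is $\partial T/\partial t$ at fixed $z$.

*Step 1: the target.* Here $t$ and $e$ are independent standard normal. The summands of $T$ have mean zero, variance $q$ and third absolute moment $O(q^{3/2})$. Hence $T\Rightarrow N(0,s^2)$. The summands of $G$ have mean $O(q)$ and variance $O(q^2)$. Hence $G=\Gamma+o_P(1)$, where $\Gamma=EG$ is bounded.

*Step 2: a reference conversion.* Let $z^0=(1+\epsilon)y$, and mark its statistics by a superscript $0$. Then $e^0=(1+\epsilon)\xi-ht$. A summand of $T^0$ has mean $-q-\epsilon(h^2+\epsilon^2)$, and it differs from $ht\xi-\epsilon(\xi^2-1)$ by $O(q)$ in $L^2$. Since the summands are independent and $\sum q^2\to0$, we get $T^0\Rightarrow N(-s^2,s^2)$. The covariance matrix of $(t,e^0)$ tends to the identity uniformly in $\kappa$, so also $G^0=\Gamma+o_P(1)$.

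*Step 3: no conversion raises the conditional mean.* Let $z=z^0+f$ be the output of an arbitrary conversion. Write

$$t=\hat t+\frac{\zeta}{\sqrt{1+\rho^2}},\qquad\hat t=\frac{\rho y}{1+\rho^2},\qquad\zeta=\frac{t-\rho\xi}{\sqrt{1+\rho^2}}.$$

The $\zeta_\kappa$ are independent standard normal, and they are independent of $(y,z)$. Using $2\epsilon=\rho h$,

$$T-T^0=\sum f(ht-2\epsilon e^0)-\sum\epsilon f^2,\qquad ht-2\epsilon e^0=h(1+\epsilon)(t-\rho\xi)+h\epsilon t.$$

Let bars denote expectation given $(y,z)$. It follows that

$$\bar T-\bar T^0=\sum\epsilon(h\hat tf-f^2)\le\tfrac14\sum\epsilon h^2\hat t^{\,2}=o_P(1),\tag{A.2}$$

because the last sum has mean at most $Q(v)\max\epsilon$.

*Step 4: $G$ controls the conditional variance.* Given $(y,z)$, the statistic $T$ is quadratic in $\zeta$:

$$T=\bar T+\sum\alpha\zeta+\sum\omega(\zeta^2-1),\qquad\omega=-\frac{\rho'(h+\epsilon\rho')}{1+\rho^2}=O(\sqrt q),$$

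where $\alpha$ is a function of $(y,z)$. By its definition, $G=\sum(\alpha+2\omega\zeta)^2$. Thus $G$ has conditional mean $\|\alpha\|^2+4\|\omega\|^2$ and conditional variance $O\{(1+\|\alpha\|^2)\max q\}$.

Choose $\eta\to0$ so slowly that $\max q=o(\eta^2)$ and that the event $\mathcal C=\{|G-\Gamma|\le\eta\}$ has probability tending to one in Steps 1 and 2. For every conversion, Chebyshev's inequality gives

$$\big|G-\|\alpha\|^2-4\|\omega\|^2\big|\le\eta(1+\|\alpha\|)$$

outside an event of probability $o(1)$. Together with $\mathcal C$, this forces $\|\alpha\|$ to be bounded. It then implies, for a constant $C$, the event

$$\mathcal E=\big\{\big|\|\alpha\|^2+2\|\omega\|^2-\sigma^2\big|\le C\eta\big\},\qquad\sigma^2=(\Gamma-2\|\omega\|^2)_+.$$

The event $\mathcal E$ is determined by $(y,z)$. On it, (A.1) shows that the conditional law of $T-\bar T$ is uniformly close to $N(0,\sigma^2)$. For the reference conversion, $\mathcal E$ has probability tending to one.

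*Step 5: conclusion.* Let $\psi:\mathbb R\to[0,1]$ be nondecreasing and Lipschitz, and let $Z$ be an independent standard normal variable. By Step 4 and (A.2), uniformly over conversions,

$$E\{\psi(T)1_{\mathcal C}\}\le E\psi(\bar T+\sigma Z)+o(1)\le E\psi(\bar T^0+\sigma Z)+o(1)=E\psi(T^0)+o(1).$$

The right side tends to $E\psi(sZ-s^2)$. Under the target, the left side tends to $E\psi(sZ)$. The difference is asymptotically a lower bound for the prior average of the total variation error. Letting $\psi$ approach the indicator of $(-s^2/2,\infty)$ makes the difference $2\Phi(s/2)-1$. Removing a set of prior probability $o(1)$ changes the average by $o(1)$. ∎

Now let $v\in\mathcal V$ satisfy $\eta^3:=\max wv\to0$. Concavity of $Q$ and Chebyshev's inequality give

$$Q\{(1-\eta)v\}\ge(1-\eta)Q(v),\qquad\Pi_{(1-\eta)v}(\Theta)\ge1-2\eta.\tag{A.3}$$

Under (3.1), pass to a subsequence along which $D\to s$. If $s>0$, apply Lemma A.1 to $(1-\eta)v$. If $s=0$, use $\delta\le D/2$. This proves Theorem 3.1. ∎

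## Appendix B: Proof of Theorem 3.2

### B.1 Gaussian approximation

The next lemma is a simple local version of the equivalence theorem of Nussbaum (1996). Its proof uses binning and jittering, as in Brown et al. (2004).

**Lemma B.1.** *Let $g_0$ be a fixed density that is positive and Lipschitz on a compact rectangle $\Omega$. Consider densities $g=g_0+u\ge g_0/2$, where $u$ vanishes off $\Omega$ and $\|u\|_{H^1(\Omega)}\le Cr_N$. Over this class, $N$ independent observations from $g$ and white noise on $\Omega$ with drift $\sqrt N\,u/\sqrt{g_0}$ have deficiency $o(1)$ in both directions.*

*Proof.* Divide both sides of $\Omega$ into the same number of equal parts, giving $M\sim\sqrt N/\log N$ cells. Let $\bar u$ be the $L^2(g_0)$ projection of $u/g_0$ onto functions that are constant on cells. Poincaré's inequality gives

$$N\|u/g_0-\bar u\|^2_{L^2(g_0)}=O(Nr_N^2/M)\to0.$$

Replacing $g$ by $g_0(1+\bar u)$ therefore changes both experiments by $o(1)$ in Hellinger distance.

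A sample of size $N$ and a sample of Poisson size $N'$, with $EN'=N$, can be converted into each other by discarding points or adding draws from $g_0$. The error is at most $E|N'-N|^{1/2}\|\bar u\|_{L^2(g_0)}=O(N^{1/4}r_N)\to0$.

In the Poisson sample the cell counts $N_i$ are sufficient. They are independent with means $\lambda_i(1+\bar u_i)$, where $\lambda_i\asymp N/M$ is the mean under $g_0$. Add to each an independent uniform variable on $(-1/2,1/2)$, an operation that rounding reverses. The entropy of a Poisson variable with mean $\lambda$ is $\frac12\log(2\pi e\lambda)+O(1/\lambda)$ (Adell et al., 2010). The Kullback–Leibler divergence of the jittered count from $N\{\lambda_i(1+\bar u_i),\lambda_i\}$ is thus

$$\tfrac12\{\bar u_i-\log(1+\bar u_i)\}+O(1/\lambda_i)=O(\bar u_i^2+M/N).$$

The sum over cells is $O(Mr_N^2+M^2/N)\to0$. Up to known affine maps, these normal variables are the sufficient statistics of the white noise experiment with drift $\sqrt{Ng_0}\,\bar u$. ∎

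Apply the lemma to each group, with $g_0=1$. Take Fourier coefficients, undo the known rotations, and pool the groups by sufficiency. Over $\mathcal P$, the two designs are then asymptotically equivalent to the two experiments in (2.1).

### B.2 Spreading the prior over response frequencies

Pass to a subsequence along which $D\to D_\infty\in[0,\infty]$ and every $A_j/B_j$ converges in $[0,\infty]$. We claim that for each finite $s\in(0,D_\infty]$ there are $v\in\mathcal V$ with

$$Q(v)\to s^2,\qquad\max q_\kappa(v_\kappa)\to0,\qquad\max w_\kappa v_\kappa\to0.\tag{B.1}$$

The function $q_{jl}$ does not depend on $l$, and we write it as $q_j$.

Suppose first that $\lim A_j/B_j<1$ for some $j$. Then $q_j(1/B_j)$ is bounded away from zero. By (D2), we can choose $N\to\infty$ with $N^{2\beta+1}=o(B_j)$. For $l\le N$, choose $v_{jl}\le1/B_j$ so that $q_j(v_{jl})=s^2/N$, and set all other coordinates to zero. Then $\sum wv\to0$, and (B.1) holds. This works for every $s$, so $D_\infty=\infty$.

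Otherwise, $\sup_vq_j(v)=2\gamma_j^2/A_j\to0$ for every $j$. For $R\to\infty$ slowly enough, the coordinates with $|\kappa|<R$ contribute $o(1)$ to $Q$, uniformly in $v$. Hence there are $v'\in\mathcal V$, supported on $|\kappa|\ge R$, with $\liminf Q(v')\ge s^2$. For an even $N\sim\sqrt R$, put

$$\bar v_{jl}=(1+N/R)^{-2\beta}\,\frac1N\sum_{i=0}^{N-1}v'_{j,l-i},$$

with $v'_{jl}=0$ for $l\le0$. On the support of $v'$, a shift of $l$ by less than $N$ increases $w$ by a factor of at most $(1+N/R)^{2\beta}$. Thus $\bar v\in\mathcal V$ and $\max w\bar v\le1/N$. Concavity and shift invariance give $\liminf Q(\bar v)\ge s^2$. Let $v$ be a multiple of $\bar v$, by a factor at most one, with $Q(v)\to s^2$.

One half of the window defining $v_{jl}$ carries at least half of its sum. That half lies in at least $N/2$ windows, so at least $N/2$ indices $l'$ have $v_{jl'}\ge v_{jl}/2$. Concavity now gives $q_j(v_{jl})\le4Q(v)/N$. This proves (B.1).

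### B.3 Completion of the proof

If $D_\infty=0$, use $\delta\le D/2$ in (2.1). If $0<D_\infty<\infty$, then (B.1) with $s=D_\infty$ is (3.1), and Theorem 3.1 gives the upper bound. If $D_\infty=\infty$, the upper bound is trivial.

For the lower bound we need a prior that concentrates on $\mathcal P$. Start from (B.1) and shrink $v$ as in (A.3). Set $v_\kappa=0$ where $\gamma_\kappa=0$. Then replace $v_\kappa$ by $\min(v_\kappa,\Lambda/A_\kappa)$, where $\Lambda=\log\min_gn_g$. This multiplies each $q_\kappa$ by at least $\Lambda/(2+\Lambda)$, so (B.1) and $\Pi_v(\Theta)\to1$ persist. On the support of $v$, eventually,

$$\sqrt{Av}\le\sqrt{Bv}=\sqrt{Av}+\sqrt{q(1+Av/2)}\le2\sqrt\Lambda.$$

Hence $n_g|\phi_g(j)|^2v_\kappa\le4\Lambda$ for every group of either design. Splitting the next sum at $|\kappa|=n_g^{1/(2\beta+2)}$, and using $v\in\mathcal V$ above that level, gives

$$E\|\nabla p_g^*\|_2^2=\sum|\kappa|^2|\phi_g(j)|^2v_\kappa=O\big(\Lambda n_g^{-(\beta-1)/(\beta+1)}\big)=o(r_{n_g}^2),$$

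because $\beta>3$. Moreover, for each fixed $R$,

$$E\|p-1\|_\infty\le2\sum\sqrt{v_\kappa}\le o(1)+2\Big(\sum_{|\kappa|>R}w_\kappa^{-1}\Big)^{1/2},$$

and the last term vanishes as $R\to\infty$. Markov's inequality gives $\Pi_v(\mathcal P)\to1$. Lemma A.1 now yields the lower bound $2\Phi(s/2)-1-o(1)$ for every finite $s\le D_\infty$. The last assertion of the theorem is the first case of Section B.2. ∎

## Appendix C: Proof of Theorem 3.3

On $\mathcal P(p_0)$ we have $\|u\|_{H^4}=O(1)$ and $\|u\|_2\to0$. Interpolation gives $\|u\|_{H^3}\to0$, and hence $\|u^*\|_\infty\le\|u\|_\infty\to0$. By Lemma B.1, we may replace the designs by Gaussian shift experiments with information forms

$$k\int\frac{u^2}{p_0}+n\int\frac{u^{*2}}{p_0^*}\qquad\text{and}\qquad(k+m)\int\frac{u^2}{p_0}.$$

### C.1 Upper bound

Let $S:L^2(p_0)\to L^2(p_0^*)$ be conditional expectation given $(W,Y)$. With $f_U$ the error density and convolution taken in $x$,

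$$Sf=\{f_U*(p_0f)\}/p_0^*,\qquad S^*\psi=f_U*\psi.$$

The two experiments observe $\mathsf A^{1/2}(u/p_0)$ and $\sqrt{k+m}\,(u/p_0)$ in white noise on $L^2(p_0)$, where $\mathsf A=k+nS^*S$.

Apply to the first observation the contraction $\mathsf C=\min[1,\{(k+m)/\mathsf A\}^{1/2}]$, defined by the spectral theorem. Add independent Gaussian noise with covariance $1-\mathsf C^2$. The resulting noise is white, so the total variation error equals $2\Phi(\|h\|/2)-1$, where

$$h=(\sqrt{k+m}-\mathsf A^{1/2})_+(u/p_0).$$

Let $f=p_0^{-1}\mathscr T\{p_0^*\,\mathscr T(u/p_0)\}$, which is supported in $\Omega$. Convolution with $f_U$ inverts $\mathscr T$, so $S^*Sf=u/p_0$. The spectral theorem gives

$$\|h\|\le\frac mn\max_{0\le s\le1}s\big(\sqrt{k+m}-\sqrt{k+ms}\big)\,\|f\|_{L^2(p_0)}.$$

The function $f$ equals $\frac14\sigma_u^4p_0^*p_0^{-2}\partial_x^4u$ plus a remainder of norm $O(\|u\|_{H^3})=o(1)$. Since $\|\partial_x^4u\|_2\le\|\Delta^2u\|_2\le L$, we obtain $\|h\|\le D\{1+o(1)\}$.

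### C.2 Lower bound

Let $(x_0,y_0)$ and $s_0$ attain the two maxima in (3.2). The function of $s$ equals $ms(1-s)/(\sqrt{k+m}+\sqrt{k+ms})$, so $s_0$ stays away from zero and one. Define $j>0$ by

$$j^4=\frac{4n\,p_0(x_0,y_0)}{\sigma_u^4\,ms_0\,p_0^*(x_0,y_0)}.$$

Then $j\to\infty$, $k+m=o(j^{10})$ and $n=o(j^{14})$.

Place $N\asymp j^2/R^4$ disjoint squares of side $R/j$ in the interior of $\Omega$, within distance $1/R$ of $(x_0,y_0)$. Let $R\to\infty$ so slowly that $N\to\infty$ and $k+m=o(Nj^8)$. Fix a nonzero smooth $\chi$, supported in $(-1/2,1/2)^2$ and odd in its second argument. For the square centered at $(x_\kappa,y_\kappa)$, put

$$u_\kappa^*\propto\chi\Big\{\frac{j(x-x_\kappa)}R,\frac{j(y-y_\kappa)}R\Big\}\cos\{j(x-x_\kappa)\},\qquad u_\kappa=\mathscr Tu_\kappa^*,\qquad\|u_\kappa\|_2=1.$$

A derivative falling on $\chi$ rather than on the cosine is smaller by a factor $R$. Hence $\|u_\kappa^*\|_2\sim2/(\sigma_u^2j^2)$ and $\|\Delta^2u_\kappa\|_2\sim j^4$.

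The supports are disjoint, so the submodel $u=\sum\theta_\kappa u_\kappa$ has exactly the form (2.1), with

$$B_\kappa=(k+m)\pi_\kappa,\qquad A_\kappa=(k+ms_\kappa)\pi_\kappa,\qquad w_\kappa\sim j^8/L^2.$$

Here $\pi_\kappa=\int u_\kappa^2/p_0\sim1/p_0(x_0,y_0)$ and $s_\kappa\sim s_0$, uniformly in $\kappa$. It follows that $\gamma_\kappa^2/w_\kappa\sim D^2$. For $v_\kappa=1/(Nw_\kappa)$ we have $A_\kappa v_\kappa\to0$, so $q_\kappa(v_\kappa)\sim D^2/N$. Under $\Pi_v$,

$$E\|\nabla u\|_2^2=O(j^{-6})=o(r_{k+m}^2),\qquad E\|\nabla u^*\|_2^2=O(j^{-10})=o(r_n^2).$$

Pass to a subsequence along which $D$ converges in $[0,\infty]$. A zero limit needs no lower bound. For a finite positive limit, apply (A.3) and Lemma A.1. For an infinite limit, first scale $v$ down so that $Q(v)$ is an arbitrarily large constant. ∎

## Appendix D: Proofs of Corollaries 4.1 and 4.2

Write $\gamma_j$ for $\gamma_{jl}$. Suppose that $\gamma_0=0$, $J\to\infty$ and $\sup_jB_j=o(J^{2\beta+2})$. Suppose also that, for each $\eta>0$, the sequence $\gamma_jj^{-\beta}$ is eventually within a factor $1-\eta$ of its supremum on some band $t_1J\le j\le t_2J$, with $0<t_1<t_2$ fixed. Then

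$$D\sim L\sup_{j\ge1}\gamma_jj^{-\beta}.\tag{D.1}$$

The upper bound follows from $q(v)\le\gamma^2v$. For the lower bound, take the $N\asymp J^2$ indices with $j$ in the band and $l\le\eta t_1J$, and set $v_\kappa=1/(Nw_\kappa)$ on them. Then $A_\kappa v_\kappa\le B_\kappa v_\kappa\to0$, so $Q(v)\sim N^{-1}\sum\gamma_\kappa^2/w_\kappa$. Now let $\eta\to0$.

For Corollary 4.1, put $s_j=\sqrt{n/m}\,|\phi_U(j)|$. In part 1, $\gamma_j=\sqrt m(1-s_j)_+$. In part 2, $\gamma_j=\{1+o(1)\}m(1-s_j^2)_+/(2\sqrt k)$ uniformly in $j$.

- For ordinary smooth error, eventually $s_j>1$ for $|j|\le J/2$, and $s_j\sim(J/|j|)^b$ uniformly for $|j|\ge J/2$.
- For super smooth error and each $\eta>0$, $s_j\to\infty$ uniformly for $|j|\le(1-\eta)J$, and $s_j\to0$ uniformly for $|j|\ge(1+\eta)J$.

In both cases (D.1) applies and gives parts 1 and 2.

In part 3, $\gamma_j\le m/(2\sqrt k)$ and $A_j\ge k$. Hence

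$$D^2\le\frac{m^2}{4k}\sup_{v\in\mathcal V}\sum\frac{v_\kappa}{1+kv_\kappa/2}.$$

The maximizer is $v_\kappa=(2/k)\{(K'/|\kappa|)^\beta-1\}_+$, where $K'$ is fixed by $\sum wv=1$. Integration over a half disc shows that $K'\sim K$, and that the supremum is asymptotic to $\pi\beta K^2/\{(\beta+2)k\}$. Coordinates with $|j|<\eta K$ contribute a fraction $O(\eta)$ of it. On the others, $s_j\to0$ uniformly because $J=o(K)$, so the bounds on $\gamma_j$ and $A_j$ are asymptotic equalities. This proves part 3. With no error-prone subjects, $s_j=0$ and the same argument applies.

For Corollary 4.2, put $J=\sqrt\tau/\sigma_u$ and $t=|j|/J$. Expanding $\phi_V$ at zero gives

$$1-\sqrt{1+\tau}\,|\phi_V(\sigma_uj)|=\tfrac12\tau\{t^2-1+o(1)\}$$

uniformly for bounded $t$. The left side is at most $\tau t^2/2$ for all $j$, and $\gamma_j$ is $\sqrt n$ times its positive part. Since $\max_{t\ge1}(t^2-1)t^{-\beta}=H(\beta/2-1)$, the result follows from (D.1). ∎
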